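# Optimal Polynomial-Time Rates for Generic Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization (ERM) estimates a regression tree with $L$ leaves from $n$ observations at rate $L/n$, up to logarithms, but no efficient way to compute it is known in high dimensions. Tan, Klusowski and Balasubramanian showed that CART is competitive with ERM for generic merged-staircase functions of a fixed number of binary covariates. They asked whether global search can overcome the limitations of greedy training in polynomial time. We determine the optimal polynomial-time rate for trees of any size. The tree structure is arbitrary, and its leaf values are perturbed by Gaussians of standard deviation $\sigma$. For uniform binary covariates, we construct a polynomial-time tree estimator with risk $\tilde O(L/(\sigma^2n))$, which matches ERM when $\sigma$ is constant. If noisy sparse parities are hard to learn, no polynomial-time estimator improves on this rate by more than logarithmic factors. In the same model, CART can require $\exp(\Omega(L^{1/4}))$ observations. The upper bound extends to balanced trees on continuous covariates, with an extra factor $n^\epsilon$. The main tool is a min–max score that retains nearly all of the true tree, although only polynomially many sets of covariates can score highly.

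## 1 Introduction

Regression trees are usually fitted by greedy algorithms such as CART (Breiman et al., 1984). ERM over trees has much stronger statistical guarantees, but its known implementations take superpolynomial time. We study how much of the accuracy of ERM can be retained in polynomial time.

We observe $n$ i.i.d. pairs from the model
$$Y=f^*(\mathbf X)+\varepsilon,$$
where $\mathbf X$ has the uniform distribution $\nu$ on $\{\pm1\}^d$ or on $[0,1]^d$. An estimate $\hat f$ is judged by $\|\hat f-f^*\|^2$, with the norm taken in $L^2(\nu)$. The notation $\tilde O$ hides powers of $\log(nd)$.

### 1.1 Genericity for Large Trees

Tan, Klusowski and Balasubramanian (2024), henceforth TKB, considered functions of a fixed number of binary covariates. They proved that greedy trees need $\exp(\Omega(d))$ observations unless $f^*$ has the merged-staircase property (MSP) of Abbe et al. (2022). If $f^*$ has the MSP and generic coefficients, then $O(\log d)$ observations suffice for CART, as they do for ERM.

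This leaves two issues. First, genericity is qualitative, so it gives no rate when the tree grows with $n$. Second, the lower bounds concern only greedy algorithms. In their Section 10, TKB ask whether methods such as dynamic programming can provably do better under a polynomial time constraint.

To address both issues, we quantify genericity as in smoothed analysis (Spielman and Teng, 2004). An adversary chooses a tree with $L$ leaves and leaf values in $[-1,1]$. Each value is then perturbed by an independent $\mathcal N(0,\sigma^2)$ variable. The tree may involve as many as $L-1$ covariates. Independent Gaussian leaf values are also the usual prior in Bayesian CART (Chipman et al., 1998).

### 1.2 The Price of Polynomial Time

In this model ERM has risk $\tilde O(L/n)$ for every $\sigma\le1$ (Xu et al., 2026, Theorem 3.1). The rate $L/n$ is already the cost of estimating the leaf values of a known complete tree.

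**Theorem 1.1 (Informal).** *Suppose that the covariates are binary.*

- *(Upper bound) A single polynomial-time tree estimator has expected risk $\tilde O(L/(\sigma^2n))$ for every tree structure. It needs neither $L$ nor $\sigma$ as input.*
- *(Computational lower bound) If noisy sparse parities are hard to learn, no polynomial-time estimator improves on $\min\{1,L/(\sigma^2n)\}$ by more than a logarithmic factor.*
- *(Greedy lower bound) For some tree structures, CART has constant risk unless $n\ge\exp(\Omega(L^{1/4}))$, even if $\sigma=1$.*

*For continuous covariates and balanced splits, the upper bound holds with an extra factor $n^\epsilon$, for any fixed $\epsilon>0$.*

The formal statements are Theorems 4.1, 5.1, 6.2 and 7.1. Up to logarithms, polynomial time therefore reduces the effective sample size from $n$ to $\sigma^2n$. Greedy training can cost exponentially more.

### 1.3 A Min–Max Score for Cells

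Dynamic programming finds the best tree whose cells belong to a given list. The problem is to produce a short list that contains the true cells.

One could keep every split with a significant impurity decrease. This is sensitive enough, but the list can have $n^{\Omega(\log n)}$ members, because many covariates may be significant at each of $\Omega(\log n)$ levels. One could instead require the highest-order interaction among the covariates of a cell to be significant. Parseval's identity then keeps the list short. However, these interactions can be as small as $1/L$, and detecting them takes order $L^2$ observations.

Our score lies between these two tests. We assign weights to the covariates of a cell and expand its indicator into interactions. We then discard the interactions whose covariates carry too small a share of the weight. A cell scores highly if a significant correlation with the response survives *for every choice of weights*.

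An entropy argument shows that only polynomially many sets of covariates can score highly. For a true cell, a union bound over the weights would be too costly. We avoid it by testing pairs of weightings, which confines all failures to a single short interval of a Gaussian variable.

### 1.4 Comparisons with Earlier Work

Dynamic programming gives optimal trees efficiently in fixed dimension (Donoho, 1997; Blanchard et al., 2007; Chatterjee and Goswami, 2021). For Boolean trees in high dimension, the algorithm of Ehrenfeucht and Haussler (1989) takes time $d^{O(\log L)}$. Blanc et al. (2021b) obtain almost polynomial time using membership queries. Vardi (2026) proves distribution-free hardness under lattice assumptions.

The closest positive results concern average-case learning. Jackson and Servedio (2005) learn random trees of logarithmic depth, where the structure is also random. Kalai and Teng (2008) learn arbitrary trees under perturbed product distributions by growing a list of Fourier coefficients one covariate at a time; see also Abbe et al. (2021). Our search grows its list in the same way. These works establish polynomial sample complexity. Our aim is the optimal rate, which requires a different test.

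Brutzkus et al. (2020) showed that greedy trees learn sparse functions under perturbed distributions. Blanc et al. (2021a) showed that this fails for general trees, and we adapt their construction in Section 7. To our knowledge, no earlier polynomial-time estimator attains a nearly minimax rate for arbitrary tree structures in high dimension.

## 2 Regression Trees

A *cell* is a product set $B=\prod_jB_j$ of positive measure. In the continuous case its sides are intervals, and we ignore null sets. Let $b_j$ be the measure of $B_j$, and let $J(B)=\{j:b_j<1\}$.

A *tree structure* $\mathfrak T$ is obtained by recursively splitting the covariate space along single coordinates. We identify nodes with their cells and write $L_u$ for the number of leaves contained in a node $u$. The structure is *$\alpha$-balanced* if $\nu(v)\ge\alpha\nu(u)$ whenever $v$ is a child of $u$. On $\{\pm1\}^d$, every structure is $1/2$-balanced.

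**Assumption 2.1.** The regression function is
$$f^*=f_0+\sum_{\ell\text{ a leaf of }\mathfrak T}(\mu_\ell+\sigma Z_\ell)\mathbb 1_\ell .$$
Here $\mathfrak T$ is a fixed $\alpha$-balanced structure with at most $L$ leaves, $|\mu_\ell|\le1$, and $0<\sigma\le1$. The function $f_0$ is fixed, with $\|f_0\|_\infty\le1$. The $Z_\ell$ are i.i.d. $\mathcal N(0,1)$. Given $\mathbf Z$, the observations are i.i.d., and $\mathbb E\{e^{t\varepsilon}\mid\mathbf X\}\le e^{t^2/2}$ for all $t$.

The term $f_0$ allows for misspecification. We write
$$\mathfrak R(\hat f)=\mathbb E\|\hat f-f^*\|^2,$$
where the expectation is over $\mathbf Z$ and the data. Throughout, $n\ge3$. Constants $C$ depend only on $\alpha$, and also on $\epsilon$ in the continuous case. Running times count real arithmetic operations.

We use the orthogonal ANOVA decomposition $f=\sum_{U\subseteq[d]}f_U$. The component $f_U$ depends only on $\mathbf x_U$ and has mean zero in each of these coordinates. On the binary cube it is a multiple of the parity $\chi_U(\mathbf x)=\prod_{j\in U}x_j$.

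## 3 The Min–Max Score

### 3.1 Definition

Set
$$\beta=\frac\alpha4,\qquad h=\lceil\alpha^{-1}\log n\rceil,\qquad W=\left\lceil\frac{2h+\log_2n+1}{\beta}\right\rceil .$$
Nodes of $\mathfrak T$ at depth $h$ have measure at most $1/n$, and $2^{W+h}\le n^C$.

Let $B$ be a cell with $J=J(B)\neq\emptyset$. For $U\subseteq J$, define
$$\phi_{B,U}(\mathbf x)=\nu(B)^{-1/2}\prod_{j\in U}\big(\mathbb 1_{B_j}(x_j)-b_j\big)\prod_{j\in J\setminus U}b_j .$$
These are the ANOVA components of $\mathbb 1_B/\sqrt{\nu(B)}$. Their squared norms
$$\pi_B(U)=\|\phi_{B,U}\|^2=\prod_{j\in U}(1-b_j)\prod_{j\in J\setminus U}b_j$$
form a product probability measure on the subsets of $J$.

A *weighting* is a vector $w\in\{0,1,2,\ldots\}^J$ with total $W$. Write $w(U)=\sum_{j\in U}w_j$ and
$$\mathcal F_w=\{U\subseteq J:w(U)\ge\beta W\}.$$
There are at most $2^{W+|J|}$ weightings. The *score* of $B$ is
$$Q_f(B)=\min_w\max_{w'}|S_f(B,w,w')|,\qquad S_f(B,w,w')=\sum_{U\in\mathcal F_w\cap\mathcal F_{w'}}\langle f,\phi_{B,U}\rangle .\tag{1}$$
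Note that $S_f$ is linear in $f$ and symmetric in $w$ and $w'$.

### 3.2 Few Sets of Covariates Score Highly

The first lemma holds for every function $f$. Its proof is a weighted version of the entropy argument behind Shearer's lemma (Chung et al., 1986).

**Lemma 3.1.** *Suppose that $\tau>0$ and $\|f\|^2\le n\tau^2$. For each $1\le t\le h$, the family*
$$\mathcal J=\{J(B):|J(B)|=t,\ Q_f(B)\ge\tau\}$$
*has fewer than $2^{W+h}$ members.*

*Proof.* *Step 1: Heavy sets.* Call $U$ heavy if $\|f_U\|^2\ge2^{-h}\tau^2$. By orthogonality, there are at most $2^hn$ heavy sets. If $Q_f(B)\ge\tau$, then for every weighting $w$ the Cauchy–Schwarz inequality gives
$$\tau\le\sum_{U\in\mathcal F_w}\|f_U\|\sqrt{\pi_B(U)}\le\Big(\sum_{U\in\mathcal F_w}\|f_U\|^2\Big)^{1/2}.$$
Hence, for every $J\in\mathcal J$ and every weighting $w$ of $J$, some heavy set $U\subseteq J$ has $w(U)\ge\beta W$.

*Step 2: Choosing the weights.* Suppose that $|\mathcal J|\ge2^{W+h}$. Draw $J$ uniformly from $\mathcal J$ and list its elements as $j_1<\cdots<j_t$. Let $p_i(J)$ be the conditional probability of $j_i$ given $j_1,\ldots,j_{i-1}$. Then
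$$\sum_{i=1}^t\log_2\frac1{p_i(J)}=\log_2|\mathcal J|\ge W+t .$$
Each $J\in\mathcal J$ therefore has a weighting with $w_{j_i}\le\log_2(1/p_i(J))$ for all $i$. By Step 1, we can assign to $J$ a set of positions $I\subseteq[t]$ such that $U=\{j_i:i\in I\}$ is heavy and
$$\prod_{i\in I}p_i(J)\le2^{-\beta W}.$$

*Step 3: Counting.* Fix a pair $(I,U)$. Generate a sequence by inserting the elements of $U$, in order, at the positions in $I$, and drawing every other entry from its conditional distribution. Stop if the current prefix belongs to no member of $\mathcal J$.

This procedure produces each $J$ assigned to $(I,U)$ with probability $\prod_{i\notin I}p_i(J)$. These products therefore sum to at most one. It follows that the sets assigned to $(I,U)$ have total probability at most $2^{-\beta W}$ under the uniform distribution. Summing over the pairs gives
$$1\le2^h\cdot2^hn\cdot2^{-\beta W}\le\tfrac12,$$
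a contradiction. ∎

### 3.3 True Cells Rarely Score Poorly

A node $v$ with parent $u$ is *fresh* if $u$ is split on a covariate outside $J(u)$. For a fresh node $v$, let $v^-$ be its nearest fresh strict ancestor, if there is one. On the binary cube, every node except the root is fresh.

A *$\kappa$-cover* of $v$ is a cell $B\supseteq v$ such that
$$J(B)=J(v),\qquad\nu(B)\le\kappa\nu(v),\qquad b_j\le1-2\beta\quad\text{for all }j\in J(B).$$
On the binary cube, with $\alpha=1/2$, each node is a $1$-cover of itself.

**Lemma 3.2.** *Under Assumption 2.1, fix $\tau>0$ and a $\kappa$-cover $B(v)$ of each fresh node $v$ of depth at most $h$. With $u$ denoting the parent of $v$, put*
$$A_v=\{Q_{f^*}(B(v))<3\tau\},\qquad\zeta_v=\frac{3\tau}{\beta^3\sigma}\sqrt{\frac{\kappa L_u}{\nu(v)}} .$$
*Then $\mathbb P(A_v)\le\zeta_v$. If $v^-$ exists, then $\mathbb P(A_v\cap A_{v^-})\le\zeta_v\zeta_{v^-}$.*

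*Proof.* Write $B=B(v)$, and let $j$ be the covariate on which $u$ is split.

*Step 1: A direction that moves every statistic.* Let $a_i$ be the measure of the side $v_i$. Since $j\notin J(u)$, the function
$$\eta=\mathbb 1_v-a_j\mathbb 1_u=\mathbb 1_u\cdot\big(\mathbb 1_{v_j}(x_j)-a_j\big)$$
has mean zero in $x_j$. It is constant on each leaf, and its vector $\mathbf e$ of leaf values satisfies $0<|\mathbf e|\le\sqrt{L_u}$.

Integrate $\eta\,\phi_{B,U}$ one coordinate at a time. The integral vanishes if $j\notin U$. Otherwise, since $v_i\subseteq B_i$, each $i\in U$ contributes $a_i(1-b_i)$, and each $i\in J(B)\setminus U$ contributes $a_ib_i$. Thus
$$S_\eta(B,w,w')=\frac{\nu(v)}{\sqrt{\nu(B)}}\;\pi_B\big(\mathcal F_w\cap\mathcal F_{w'}\cap\{U:j\in U\}\big).$$

Under $\pi_B$, each covariate in $J(B)$ belongs to $U$ with probability at least $2\beta$. Hence $w(U)$ lies in $[0,W]$ and has mean at least $2\beta W$, which implies $\pi_B(\mathcal F_w)\ge\beta$. Increasing events are positively correlated under a product measure (Harris, 1960). The three events above are increasing, so
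$$S_\eta(B,w,w')\ge\beta^3\sqrt{\nu(v)/\kappa}\qquad\text{for all }w,w'.\tag{2}$$

*Step 2: Low scores occupy a short interval.* Fix any $f$. Suppose that $Q_{f+\gamma\eta}(B)<3\tau$ and $Q_{f+\gamma'\eta}(B)<3\tau$, and let $w$ and $w'$ attain the respective minima in (1). Each maximum in (1) ranges over all weightings, so symmetry gives
$$|S_{f+\gamma\eta}(B,w,w')|<3\tau\qquad\text{and}\qquad|S_{f+\gamma'\eta}(B,w,w')|<3\tau .$$
Subtracting and using (2), we obtain
$$|\gamma-\gamma'|\le6\tau\beta^{-3}\sqrt{\kappa/\nu(v)} .\tag{3}$$

*Step 3: Conditioning.* Write $\sigma\mathbf Z=\mathbf Z^\perp+\gamma\mathbf e$, where $\mathbf Z^\perp$ is orthogonal to $\mathbf e$. Then $\gamma\sim\mathcal N(0,\sigma^2/|\mathbf e|^2)$ is independent of $\mathbf Z^\perp$. Its density is at most $\sqrt{L_u}/(\sigma\sqrt{2\pi})$. By (3),
$$\mathbb P(A_v\mid\mathbf Z^\perp)\le\zeta_v,$$
which proves the first claim.

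The functions $\phi_{B(v^-),U}$ do not depend on $x_j$, so they are orthogonal to $\eta$. The event $A_{v^-}$ is therefore determined by $\mathbf Z^\perp$. Hence $\mathbb P(A_v\cap A_{v^-})\le\zeta_v\mathbb P(A_{v^-})\le\zeta_v\zeta_{v^-}$. ∎

## 4 A Polynomial-Time Tree Estimator

### 4.1 The Algorithm

The estimator uses a fixed *dictionary* $\mathfrak B$ of cells with $|J(B)|\le h$. The dictionary contains the whole space and has at most $n^C$ cells for each value of $J(B)$. On the binary cube, we take all subcubes with $|J(B)|\le h$. The full dictionary is never enumerated.

For a sufficiently large constant $C_0$, set
$$M=\lceil2+3\sqrt{\log n}\rceil,\quad k=\lceil C_0h\log(nd)\rceil,\quad\tau=4M\sqrt{k/n},\quad\rho=\frac{C_0M^2\log(nd)}n .$$
If $k>n$, the estimator returns zero. Otherwise it proceeds as follows.

1. **Score.** Form $k$ disjoint groups of $\lfloor n/k\rfloor$ observations. Estimate $S_{f^*}(B,w,w')$ by the median of the group averages of $Y\sum_{U\in\mathcal F_w\cap\mathcal F_{w'}}\phi_{B,U}(\mathbf X)$. Substituting these estimates in (1) gives $\hat Q(B)$. A nonempty set $J$ is *certified* if $\hat Q(B)\ge2\tau$ for some $B\in\mathfrak B$ with $J(B)=J$. Scores are computed only when the search needs them.

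2. **Search.** Start with $\mathcal A=\{\emptyset\}$. Repeatedly add to $\mathcal A$ every certified set obtained by adjoining one or two covariates to a member of $\mathcal A$. If $|\mathcal A|$ exceeds $1+h2^{W+h}$, abort and return zero.

3. **Fit.** Call a set of covariates *admissible* if it is contained in $J\cup\{j\}$ for some $J\in\mathcal A$ and $j\in[d]$. Let $\mathcal G$ be the class of trees with all nodes in $\mathfrak B$ and leaf values in $n^{-1}\mathbb Z\cap[-M,M]$. Among the trees $G\in\mathcal G$ for which $J(v)$ is admissible at every node $v$, return a minimizer $\hat f$ of
$$\frac1n\sum_{i=1}^n(Y_i-G(\mathbf X_i))^2+\rho|G|,$$
where $|G|$ is the number of leaves.

The search examines at most $d^2n^C$ sets, each at cost $n^C$. The last step involves at most $dn^C$ cells, each with at most $dn^C$ splits. The optimal cost of a cell is the smaller of its cost as a leaf and the least total cost of two children. Dynamic programming therefore solves this step exactly. The total time is $\tilde O(d^2n^C)$ on every input.

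**Theorem 4.1.** *Under Assumption 2.1 with binary covariates, the estimator runs in time $\tilde O(d^2n^C)$ and satisfies*
$$\mathfrak R(\hat f)\le C\|f_0\|^2+C\,\frac{L\log^4(n)\log(nd)}{\sigma^2n},$$
*where $C$ is a universal constant.*

### 4.2 Proof of the Upper Bound

We may assume that $k\le n$ and $L\le n$. Otherwise the bound follows from $\|\hat f\|_\infty\le M$. The next two lemmas apply to both covariate spaces.

**Lemma 4.2.** *Condition on a value of $\mathbf Z$ for which $\|f^*\|_\infty\le M$. With probability at least $1-2n^{-3}$, both of the following hold.*

*(i) $|\hat Q(B)-Q_{f^*}(B)|\le\tau$ for every $B\in\mathfrak B$ with $J(B)\ne\emptyset$.*

*(ii) If the search does not abort, every tree $G$ allowed in the fitting step satisfies*
$$\|\hat f-f^*\|^2\le12\|G-f^*\|^2+8\rho|G| .$$

*Proof.* See Appendix A. ∎

Let $\Omega$ be the event that $\max_\ell|Z_\ell|\le3\sqrt{\log n}$ and that (i) and (ii) hold. The first condition implies $\|f^*\|_\infty\le M$, so $\mathbb P(\Omega^c)\le4n^{-3}$. Since $\mathbb E\|\hat f-f^*\|^4\le CM^4$, the Cauchy–Schwarz inequality gives
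$$\mathbb E\{\|\hat f-f^*\|^2\mathbb 1_{\Omega^c}\}\le CM^2n^{-3/2}.\tag{4}$$

**Lemma 4.3.** *Suppose that $\mathfrak B$ contains a $\kappa$-cover of every fresh node of depth at most $h$. There is a pruning $\mathfrak T'$ of $\mathfrak T$, of depth at most $h$ and depending only on $\mathbf Z$, with the following properties.*

*(i) On $\Omega$, the search does not abort, and $J(v)$ is admissible for every node $v$ of $\mathfrak T'$.*

*(ii) Let $\Lambda$ be the union of the leaves of $\mathfrak T'$ that are not leaves of $\mathfrak T$. Then*
$$\mathbb E\,\nu(\Lambda)\le\frac Ln+\frac{C\kappa\tau^2hL}{\sigma^2}.$$

*Proof.* Fix covers in $\mathfrak B$ and use the events of Lemma 3.2. Call a fresh node $v$ of depth at most $h$ *blocked* if $v^-$ exists and $A_v\cap A_{v^-}$ occurs. Obtain $\mathfrak T'$ by stopping at every node that has depth $h$ or has a blocked child.

*(i)* Work on $\Omega$. Every certified set has a cell with $Q_{f^*}(B)\ge\tau$. Also, $\|f^*\|^2\le M^2\le n\tau^2$. By Lemma 3.1, the search does not abort.

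Let $v$ be a node of $\mathfrak T'$, and let $v_1,\ldots,v_t$ be the fresh nodes on the path to $v$, including $v$ if it is fresh. The sets $J(v_i)$ grow by one covariate at a time and end at $J(v)$. If $J(v_i)$ is not certified, then $A_{v_i}$ occurs. No $v_i$ is blocked, so no two consecutive sets are uncertified. The search therefore reaches every certified set in the sequence, and $J(v)$ is admissible.

*(ii)* The nodes at depth $h$ have total measure at most $L/n$. The parent of a blocked node $v$ has measure at most $\nu(v)/\alpha$.

Fresh nodes that share the same $v^-$ are disjoint subsets of $v^-$. Summing over fresh nodes of depth at most $h$ and using Lemma 3.2, we obtain
$$\sum_v\nu(v)\,\mathbb P(v\text{ is blocked})\le\sum_{v:\,v^-\text{ exists}}\nu(v)\frac{\zeta_v^2+\zeta_{v^-}^2}2\le\sum_v\nu(v)\zeta_v^2\le\frac{9\kappa\tau^2}{\beta^6\sigma^2}\cdot2hL .$$
For the last inequality, each node $u$ has at most two children, and the numbers $L_u$ sum to at most $L$ at each depth. ∎

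*Proof of Theorem 4.1.* Apply Lemma 4.3 with $\kappa=1$. Let $G$ have structure $\mathfrak T'$. Give it the value zero on $\Lambda$, and the value $\mu_\ell+\sigma Z_\ell$, rounded to $n^{-1}\mathbb Z$, on every other leaf $\ell$. On $\Omega$, this tree is allowed in the fitting step, has at most $L$ leaves, and satisfies
$$\|G-f^*\|^2\le2\|f_0\|^2+2n^{-2}+M^2\nu(\Lambda).\tag{5}$$
Lemma 4.2(ii), Lemma 4.3(ii) and (4) now give
$$\mathfrak R(\hat f)\le24\|f_0\|^2+C\rho L+\frac{CM^2\tau^2hL}{\sigma^2}.$$
Finally, $M^2$ and $h$ are $O(\log n)$, while $\tau^2=O(\log^2(n)\log(nd)/n)$. ∎

**Remark 4.4.** If all sets of covariates are declared admissible, the fitting step is penalized ERM. Lemma 4.2(ii) then gives risk $\tilde O(L/n)$ when $f_0=0$, for every $\sigma$. The factor $\sigma^{-2}$ arises only from the search.

## 5 Extension to Continuous Covariates

On $[0,1]^d$ the thresholds are unknown. Trying every observed threshold along a path of length $h$ would produce about $n^h$ cells. We use a smaller dictionary that limits the total number of binary digits in the endpoints of a cell.

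**Theorem 5.1.** *Fix $\alpha\in(0,1/2]$ and $\epsilon>0$. Under Assumption 2.1 with covariates uniform on $[0,1]^d$, there is a dictionary for which the estimator runs in time $\tilde O(d^2n^C)$ and satisfies*
$$\mathfrak R(\hat f)\le C\|f_0\|^2+C\,\frac{n^\epsilon L\log(nd)}{\sigma^2n}.$$
*The dictionary depends only on $n,d,\alpha,\epsilon$, and $C$ depends only on $\alpha,\epsilon$.*

*Proof.* See Appendix B. ∎

The true thresholds need not lie on any grid, and a covariate may be split many times along a path.

## 6 Lower Bounds for Polynomial-Time Estimators

A *noisy $s$-parity sample* in dimension $D$ is a pair $(\mathbf x,\xi\chi_S(\mathbf x))$. Here $\mathbf x$ is uniform on $\{\pm1\}^D$, and $\xi$ is an independent sign with $\mathbb P(\xi=-1)=1/4$. The set $S$ is a uniformly random $s$-subset of $[D]$, common to all samples.

**Conjecture 6.1 (Noisy sparse parity).** For every $c$ there is an $s$ with the following property. No randomized algorithm running in time $O(D^c)$ distinguishes noisy $s$-parity samples from samples with independent uniform labels, with advantage $1/2$ for all large $D$.

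This is a standard hardness assumption. The known algorithms take time $D^{\Omega(s)}$; see Valiant (2015). As usual, a polynomial-time estimator must return a function that can be evaluated in polynomial time.

**Theorem 6.2.** *Assume Conjecture 6.1. Fix rationals $a\in(0,1)$ and $a'>0$, and set $d=n$, $L=\lfloor n^a\rfloor$ and $\sigma=n^{-a'}$. Consider Assumption 2.1 with binary covariates, $f_0=0$ and independent $\mathcal N(0,1)$ noise. No polynomial-time estimator satisfies*
$$\sup_{\mathfrak T,\boldsymbol\mu}\mathfrak R(\hat f)=o\left(\frac1{\log n}\min\left\{1,\frac L{\sigma^2n}\right\}\right).$$
*This holds even if the estimator knows $L$ and $\sigma$ and does not return a tree.*

*Proof.* See Appendix C. ∎

The proof places a separate parity in each of order $L$ cells, with about $\sigma^{-2}$ observations per cell. The perturbation within any one cell is then statistically negligible. Removing weak signal by a total variation bound is the device used for greedy trees in Section 8 of TKB. Here it forms part of a reduction that applies to every efficient estimator.

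## 7 CART and Generic Trees

We consider CART on binary covariates. It splits each cell on a covariate that maximizes the impurity decrease, among the splits that leave observations in both children.

**Theorem 7.1.** *Let $m$ be sufficiently large, $N=2^m$, $L=2N^4$ and $N+4m\le d\le e^N$. There are $\mathfrak T$ and $\boldsymbol\mu$ as in Assumption 2.1, with $f_0=0$ and independent $\mathcal N(0,1)$ noise, such that*
$$\mathfrak R(\hat f_{\mathrm{CART}})\ge\frac18\qquad\text{for all }\sigma\in(0,1]\text{ and all }n\le2^{N/5}.$$
*This holds for every stopping or pruning rule.*

*Proof.* See Appendix D. ∎

Take, for example, $d=L$ and $\sigma=1$. CART then needs $\exp(\Omega(L^{1/4}))$ observations to reach small constant risk. By Theorem 4.1, $\tilde O(L)$ observations suffice in polynomial time.

**Remark 7.2.** On the binary cube with $f_0=0$, the function $f^*$ almost surely has the stable MSP of TKB. Indeed, take any cell that is not contained in a leaf, and the first split of $\mathfrak T$ that cuts it. The conditional covariance of that covariate with $f^*$ is a nondegenerate Gaussian variable, so it is almost surely nonzero. This gives the sufficient impurity decrease condition, which TKB show to be equivalent to the stable MSP. Theorem 7.1 thus shows that their guarantee can hide a very large dependence on the size of the tree.

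## 8 Discussion

For generic trees on binary covariates, ERM attains the rate $L/n$. The optimal polynomial-time rate is $L/(\sigma^2n)$, up to logarithms and subject to Conjecture 6.1. CART can remain inconsistent at every polynomial sample size. The upper bounds and the lower bound for CART are unconditional.

The exponent in our running time is large, and the estimator is not practical as written. The analysis also uses independent covariates and, in the continuous case, balanced splits. We do not know whether these conditions, or the factor $n^\epsilon$ in Theorem 5.1, can be removed. Finally, Lemma 3.2 allows an arbitrary additive term, which suggests using the same search for sums of trees. Optimal rates for such ensembles would require a replacement for the dynamic program.

## Appendix A: Proof of Lemma 4.2

*(i)* The function $\psi=\sum_{U\in\mathcal F_w\cap\mathcal F_{w'}}\phi_{B,U}$ has norm at most one. Hence $Y\psi(\mathbf X)$ has mean $S_{f^*}(B,w,w')$ and variance at most $M^2+1\le2M^2$.

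Each group has at least $n/(2k)$ observations. By Chebyshev's inequality, a group average has error greater than $\tau$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}$.

The number of triples $(B,w,w')$ is at most
$$(d+1)^hn^C4^{W+h}\le\exp(Ch\log(nd)).$$
For large $C_0$, all errors are therefore at most $\tau$ with probability at least $1-n^{-3}$. Taking absolute values, maxima and minima preserves this bound.

*(ii)* We use the standard complexity regularization argument (Barron, 1991). Fix $G\in\mathcal G$, put $\Delta=G-f^*$, and let
$$V=(Y-G(\mathbf X))^2-(Y-f^*(\mathbf X))^2=\Delta(\mathbf X)^2-2\varepsilon\Delta(\mathbf X).$$
With $\lambda=1/(8M^2)$, we have $\lambda\Delta^2\le1/2$ and
$$\mathbb E\{e^{-\lambda V}\mid\mathbf X\}\le e^{-\lambda\Delta^2/2}\le1-\lambda\Delta^2/4,\qquad\mathbb E\{e^{\lambda V}\mid\mathbf X\}\le e^{3\lambda\Delta^2/2}\le1+3\lambda\Delta^2 .$$
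Let $\bar V(G)$ be the sample average of $V$. By Markov's inequality,
$$\tfrac14\|\Delta\|^2-\rho|G|\le\bar V(G)\le3\|\Delta\|^2+\rho|G|\tag{6}$$
fails with probability at most $2e^{-n\lambda\rho|G|}=2(nd)^{-C_0|G|/8}$.

The class $\mathcal G$ has at most $(nd)^{Ct}$ trees with $t$ leaves. For large $C_0$, (6) therefore holds throughout $\mathcal G$ with probability at least $1-n^{-3}$. On this event, every allowed $G$ satisfies
$$\tfrac14\|\hat f-f^*\|^2\le\bar V(\hat f)+\rho|\hat f|\le\bar V(G)+\rho|G|\le3\|G-f^*\|^2+2\rho|G| .$$
Since (6) is uniform over $\mathcal G$, the allowed subclass may depend on the data. ∎

## Appendix B: Proof of Theorem 5.1

*Step 1: The dictionary.* The *resolution* of an interval is the least integer $r\ge0$ such that its endpoints lie in $2^{-r}\mathbb Z$. The resolution of a cell is the sum of the resolutions of its sides.

Let $p$ be a large integer depending on $\alpha$ and $\epsilon$, and set
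$$q=2^p,\qquad m=\lceil(\log_2n)/p\rceil,\qquad H=\big(p+1+\lceil\log_2(1/\alpha)\rceil\big)(h+m).$$
Let $\mathfrak B$ consist of the cells with $|J(B)|\le h$ and resolution at most $H$.

For fixed $J(B)$, there are at most $2^{H+h}$ choices of the side resolutions. Each choice allows at most $4^H$ cells. Since $H=O(\log n)$, this gives at most $n^C$ cells, and they can be listed in polynomial time.

*Step 2: Covers.* Let $v$ be a node of depth at most $h$. Round each side of length $a_j<1$ outward to the grid of resolution $\lceil\log_2(1/a_j)\rceil+p$. Its length grows by a factor of at most $1+2/q$.

Since $\nu(v)\ge\alpha^h$, the resulting cell has resolution at most $H$. Each restricted side of $v$ has length at most $1-\alpha$. For $q\ge4/\alpha$, each rounded side thus has length at most $1-\alpha/2=1-2\beta$. We obtain a $\kappa$-cover with
$$\kappa=e^{2h/q}\le Cn^{\epsilon/2},$$
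provided that $p$ is large enough.

*Step 3: Approximating the pruned tree.* Take $\mathfrak T'$ from Lemma 4.3 and define $G$ as in the proof of Theorem 4.1. On $\Omega$, it satisfies (5). Its cells need not belong to $\mathfrak B$, so we construct an approximation $G'$.

The construction processes pairs $(B,u)$, where $u$ is a node of $\mathfrak T'$ and $B\subseteq u$. It starts from the whole space and the root. If $u$ is a leaf, make $B$ a leaf with the same value. Otherwise, suppose that $u$ splits covariate $j$ at threshold $t$.

- If $t$ is not interior to $B_j$, continue with $B$ and the child of $u$ that contains it.
- If $t$ is interior to $B_j$, divide $B_j$ into $q$ equal intervals and select one that contains $t$. With at most two splits, cut $B$ at the endpoints of this interval. The nonempty outer parts continue with the corresponding children of $u$. The middle part continues with $u$ itself, and we call this move a *stall*.

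Once a path has stalled $m$ times, end it with a leaf of value zero. Each stall divides the measure by $q$, so such a leaf has measure at most $1/n$.

A leaf of $G'$ is determined by its final node $u$ and the numbers of stalls at $u$ and at each ancestor of $u$. Therefore
$$|G'|\le2L\binom{h+1+m}m\le2L(C_\alpha p)^m\le Cn^{\epsilon/2}L$$
for large $p$, where $C_\alpha$ depends only on $\alpha$. Moreover, $G'$ agrees with $G$ except on the leaves ended by stalls. On $\Omega$, this gives
$$\|G'-G\|^2\le M^2|G'|/n .$$

Each path makes at most $h+m$ moves, and each move adds at most $p$ to the resolution. Hence all nodes of $G'$ lie in $\mathfrak B$. Their covariate sets are contained in those of nodes of $\mathfrak T'$, so $G'$ is allowed in the fitting step on $\Omega$.

*Step 4: Conclusion.* As before, we may assume that $k,L\le n$. Apply Lemma 4.2(ii) to $G'$, and use (4), (5) and Lemma 4.3(ii). We obtain
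$$\mathfrak R(\hat f)\le C\|f_0\|^2+Cn^{\epsilon/2}\,\frac{L\log^4(n)\log(nd)}{\sigma^2n}.$$
The bound $\log^4n\le Cn^{\epsilon/2}$ completes the proof. ∎

## Appendix C: Proof of Theorem 6.2

Suppose that such an estimator exists. For every fixed $s$, we construct a distinguisher in dimension $D$ whose running-time exponent does not depend on $s$. Set $n=d=2D$ and $\theta=1/(8\sqrt{\log n})$.

*Step 1: The tree.* Let $r$ be the largest integer with $2^{r+s}\le L/2$. Let $t\ge0$ be the smallest integer with
$$n2^{-t-r}\sigma^2\le1/100 .\tag{7}$$
Then $t+r=O(\log n)$ and $2^{-t}\ge c_s\min\{1,L/(\sigma^2n)\}$, for some $c_s>0$.

Use $t$ splits to isolate the region $x_1=\cdots=x_t=1$. Divide this region into cells $B^1,\ldots,B^{2^r}$ using the next $r$ covariates. Choose independent uniform $s$-subsets $S_i$ of the last $D$ covariates. Within $B^i$, grow the complete tree on $S_i$, with unperturbed values $\theta\chi_{S_i}$. All other unperturbed values are zero. For large $n$, this tree has $t+2^{r+s}\le L$ leaves.

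Choose $I$ uniformly from $[2^r]$. Conditional on $\mathbf X\in B^I$, the expected squared error of $\hat f$ is at most $2^t\sup\mathfrak R(\hat f)=o(\theta^2)$. Since $\sigma^2=o(\theta^2)$ as well,
$$\mathbb E\big\{(\hat f(\mathbf X)-\theta\chi_{S_I}(\mathbf X))^2\mid\mathbf X\in B^I\big\}=o(\theta^2).$$
Let $E$ be the event that $\operatorname{sign}\hat f$ agrees with $\chi_{S_I}$ on at least $99\%$ of $B^I$. By Markov's inequality, $\mathbb P(E)=1-o(1)$.

*Step 2: Removing the perturbation in one cell.* Modify the experiment by setting the perturbations inside $B^I$ to zero. Conditional on $I$, the sets $S_i$ and $\mathbf Z$, the Kullback–Leibler divergence between the two data distributions is
$$\frac n2\sum_{\ell\subseteq B^I}\nu(\ell)\sigma^2Z_\ell^2 .$$
By (7), its expectation is at most $1/200$. Pinsker's and Jensen's inequalities bound the expected total variation distance by $1/20$. Hence $\mathbb P(E)\ge0.95-o(1)$ in the modified experiment.

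*Step 3: Producing Gaussian responses.* We convert binary labels to Gaussian responses, in the spirit of Ma and Wu (2015). Given a challenge label $y\in\{\pm1\}$, draw $T=|\theta+Z|$ with $Z\sim\mathcal N(0,1)$. Multiply $T$ by a random sign whose mean is $2y\tanh(\theta T)$, clipped to $[-1,1]$.

For a noisy parity, $\mathbb E\{y\mid\mathbf x\}=\chi_S(\mathbf x)/2$. Unless clipping occurs, the sign therefore has conditional mean $\chi_S(\mathbf x)\tanh(\theta T)$. This is exactly the conditional mean of the sign of an $\mathcal N(\theta\chi_S(\mathbf x),1)$ variable whose absolute value is $T$. Clipping requires $T>1/(2\theta)=4\sqrt{\log n}$, which has probability $o(1/n)$.

*Step 4: The distinguisher.* Choose $I$, the sets $S_i$ for $i\ne I$, and the perturbations outside $B^I$. For each of the $n$ observations, first draw the initial $D$ covariates. If they place the observation in $B^I$, use a new challenge sample for the last $D$ covariates and convert its label by Step 3. Otherwise, simulate the observation directly. Run the estimator on these data, enforcing its polynomial time bound.

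If the challenge is a noisy parity, this reproduces the modified experiment with $S_I=S$, up to total variation distance $o(1)$.

Now take $n$ further challenge samples, and complete each to a uniform point of $B^I$. Accept if $\operatorname{sign}\hat f$ predicts at least $60\%$ of their labels. On $E$, each prediction is correct with probability at least $0.74$. With independent uniform labels, the probability is $1/2$.

The advantage is thus at least $0.95-o(1)$. The running time is polynomial in $D$, with an exponent independent of $s$. This contradicts Conjecture 6.1. ∎

## Appendix D: Proof of Theorem 7.1

We use the addressing function with parity-encoded addresses from Blanc et al. (2021a). The final step follows the reduction to query paths in Section 3 of TKB. All $o(1)$ terms refer to $m\to\infty$.

Take $4m$ *address covariates* $\mathbf z$, divided into $m$ groups of four. The products within the groups form an address $A(\mathbf z)\in\{\pm1\}^m$. Take also $N$ *memory covariates* $x_a$, one for each address $a$. The tree reads all of $\mathbf z$ and then reads $x_{A(\mathbf z)}$. Its unperturbed value is $x_{A(\mathbf z)}$. Its $2N^4$ leaves are indexed by pairs $(\mathbf z,y)$, where $y$ is the value of the addressed covariate.

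*Step 1: Population signal.* Call a cell a *memory cell* if it fixes only memory covariates. In such a cell, the unperturbed function has covariance $1/N$ with each unfixed memory covariate. Its covariance with every other covariate is zero, since a single address covariate is independent of $A$.

For each $a$ and $y$, average $Z_{\mathbf z,y}$ over the $N^3$ strings with $A(\mathbf z)=a$. Do the same with $z_jZ_{\mathbf z,y}$ for each $j$. This gives $2N(4m+1)$ centered Gaussian variables of variance $N^{-3}$. With probability $1-o(1)$, they are all at most $1/(10N)$ in absolute value, and $\|f^*\|_\infty\le C\sqrt m$.

Condition on this event. By conditioning on $A$ and the addressed value, we see that the perturbation changes each of the covariances above by at most $1/(10N)$. In every memory cell, the two child means therefore differ by at least $1.8/N$ for an unfixed memory covariate. They differ by at most $0.2/N$ for any other available split.

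*Step 2: Empirical splits.* Let
$$t_0=\max\{0,\lfloor\log_2(n/N^{3.2})\rfloor\}\le N/5 .$$
Memory cells of depth less than $t_0$ have at most $2d3^N\le e^{3N}$ possible children. Each child has expected sample size at least $N^{3.2}$.

By Chernoff's and Hoeffding's inequalities, the following holds with probability at least $1-Ce^{3N}\exp(-cN^{1.2}/m)=1-o(1)$. Every such child has sample size within $10\%$ of its expectation, and mean response within $1/(10N)$ of its population value.

The impurity decrease of a split is $\hat p(1-\hat p)(\bar Y_+-\bar Y_-)^2$, where $\hat p$ is the fraction of observations in one child. Here $\hat p\in[0.45,0.55]$. The difference $|\bar Y_+-\bar Y_-|$ is at least $1.6/N$ for memory covariates and at most $0.4/N$ otherwise.

Thus CART splits only on memory covariates at depths below $t_0$. Each node at depth $t_0$ contains at most $3N^{3.2}$ observations, and hence at most that many leaves.

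*Step 3: The addressed covariate is rarely read.* Fix a fitted tree with these properties, and follow an independent query point $\mathbf X$. The first $t_0$ splits are independent of its address. They read its addressed covariate with probability at most $t_0/N\le1/5$.

Leaves of depth greater than $t_0+3.5m$ have total measure at most $3N^{3.2}N^{-3.5}=o(1)$. Before that depth, at most $7m/8$ groups of address covariates have been read completely. The remaining address bits are conditionally independent and uniform. Each split after depth $t_0$ and before depth $t_0+3.5m$ therefore reads the addressed covariate with conditional probability at most $2^{-m/8}$.

Let $E$ be the event that the path does not read the addressed covariate. Including the exceptional events of Steps 1 and 2, we obtain $\mathbb P(E)\ge4/5-o(1)$. Stopping or pruning can only enlarge $E$.

*Step 4: The risk.* Let $\mathbf X'$ be $\mathbf X$ with its addressed covariate flipped. This map preserves $\nu$ and $E$, and the fitted values at $\mathbf X$ and $\mathbf X'$ agree on $E$. Hence
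$$\mathfrak R(\hat f_{\mathrm{CART}})\ge\tfrac14\,\mathbb E\big\{(f^*(\mathbf X)-f^*(\mathbf X'))^2\mathbb 1_E\big\}.$$
Up to sign, $f^*(\mathbf X)-f^*(\mathbf X')$ has distribution $\mathcal N(2,2\sigma^2)$. Its absolute value is at least one with probability at least $3/4$. For large $m$, the risk is therefore at least
$$\tfrac14\left(\tfrac34-\tfrac15-o(1)\right)\ge\tfrac18 .\qquad∎$$
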